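# Generic Identification of Structural Biases from Dense and Dependent Mechanism Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that infer hidden confounding or selection bias from unlabelled contexts often assume that causal mechanisms shift sparsely and independently. We show that generically neither assumption is needed, and neither is the causal graph. We consider acyclic models with positive mechanisms, any number of exogenous confounders, and any number of selectors acting on observed variables. We assume that every observed mechanism varies and that every combination of mechanisms is possible, and we exclude isolated constant selection on a single variable. Under a regularity condition, the context distributions then determine which variables are ancestors of a selector and which of the others are confounded. Regularity is generic when mechanisms have finitely many versions. For continuous densities on $[0,1]$ it is topologically generic even when mechanisms range over compact continua. With finitely many versions, fixed overlap and exactly known distributions, $O(m)$ contexts suffice for $m$ variables. This rate is optimal, and methods that only see which conditionals shift can need exponentially many contexts.

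## 1 Introduction

Causal conclusions from observational data usually rest on two premises: that no common cause went unmeasured, and that no filter decided which samples we see. Suppose a drug and a complication are associated in hospital records. Frailty may cause both, or both may affect who is admitted. These explanations call for different remedies, so we want to know which one applies.

Records from many hospitals can help. Nanavati, Vreeken and Kaltenpoth [1] observed that a shift in a hidden confounder changes the observed mechanisms of its children, whereas a shift in a selector changes those of all its ancestors. Their method, StruBI, finds variables that shift together and checks how close they are to being ancestrally closed. It takes a causal graph as input, its guarantees cover one latent variable, and it assumes that the true mechanisms shift sparsely and independently.

The authors name this last assumption as a limitation, and it seems essential. A well-funded hospital changes its prescribing, monitoring and admissions at once. If mechanisms shift together anyway, dependent shifts are no evidence of bias. If many of them shift, every conditional may differ between every two hospitals. Can we still identify structural biases?

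In this paper we show that we can, by studying how shifts *combine*. Let $p_{00},p_{10},p_{01},p_{11}$ be the densities obtained by shifting neither, one, or both of two mechanisms. Typically they behave as follows.

| The two mechanisms are | $p_{00}\,p_{11}/(p_{10}\,p_{01})$ is |
|---|---|
| linked by neither bias | equal to $1$ |
| linked by selection only | a constant other than $1$ |
| linked by hidden confounding | not constant |

We do not know which mechanisms shifted in which context, and our data may contain no such quadruple. Longer multiplicative relations, however, must appear once there are enough contexts. They reveal the hidden pattern of shifts, and they let us compute the effects of sparse shifts that were never observed.

We work in the graphical setting of [1], with any number of latent variables. We assume that every observed mechanism varies, that all combinations of mechanisms are possible, and that there is no isolated constant selection on a single variable. Our results are as follows.

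1. **Identification.** In a regular model, the context distributions determine the ancestors of the selectors, and which of the other variables are confounded (Theorem 4.5). The graph and the targets are unknown, and shifts may be dense and dependent. Regularity is generic for finitely many versions per mechanism, and for compact families of continuous densities on $[0,1]$ (Theorem 4.3).
2. **Optimal number of contexts.** With finitely many versions and fixed overlap, the exact distributions of $O(m)$ contexts suffice for $m$ variables (Theorem 4.7). In the worst case $\Omega(m)$ are necessary, and methods that use only shift partitions need $2^{\Omega(m)}$, even under sparse independent shifts (Theorem 4.8).
3. **Unknown mixing.** If every mechanism has two versions, we can generically detect and distinguish both biases even when the variables are seen only through an unknown injective map (Corollary 4.9).

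The paper is theoretical, and its proofs are in the appendix.

## 2 Related Work

FCI [2] is sound under confounding and selection, but often cannot say which is present. Known interventions reveal more [3, 4]. Most recently, Hou, Park and Li [5] identify a maximal ancestral graph from one labelled single-target intervention per variable. Our final step compares marginals across shifts, as they and Tian and Pearl [6] do. The difficulty in our setting is that no such shifts are given.

With unknown targets, JCI [7] and $\Psi$-FCI [8] use invariances of conditional distributions and return equivalence classes. Stronger conclusions follow from sparse [9] or independent [10, 11] shifts. Karlsson and Krijthe [12] and Mameche, Vreeken and Kaltenpoth [13] detect confounding as a failure of independence, and [1] extends this idea to selection.

Multiplicative relations between densities have been used with labelled perturbations. Xu et al. [14] prove the first row of the table above under unknown mixing. Bravo-Hermsdorff et al. [15] predict unseen regimes from products and ratios of densities, given the regime labels and the factorization. We use their formula after recovering both from the data.

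Several of our tools come from elsewhere. The factorization by confounded blocks is due to Tian and Pearl [16]. Binary vectors in random subspaces are studied in [17, 18], and products of such vectors are used for decomposition in [19]. Our regularity condition resembles the variability conditions of nonlinear ICA [20], and its genericity parallels that of faithfulness [21, 22]. One proof stores information in low-order digits, as in [23].

## 3 Preliminaries

### 3.1 Problem Setting

Let $\mathcal G^*$ be a DAG on $V=X\cup Z\cup S$, with $m=|V|$. The variables in $X$ are observed. Each confounder in $Z$ is a source with at least two children, all in $X$. Each selector in $S$ is a binary sink with a nonempty set of parents in $X$. A sample is retained when all selectors equal $1$. The other variables take values in standard Borel spaces, with fixed $\sigma$-finite reference measures that are not concentrated on one point. We write $\mathrm{anc}^+$ for a set together with its ancestors.

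Two groupings of nodes matter.

- The **blocks** $B$ are the connected components of the graph on $V$ that keeps only the edges out of $Z$. A selector is a block by itself, and so is an observed variable without hidden parents.
- The **selection components** $K$ are the connected components of the subgraph induced on $\mathrm{anc}^+(S)$.

We call $X_i$ **selected** if it is an ancestor of a selector, **confounded** if it is not selected and has a parent in $Z$, and **unbiased** otherwise.

**Problem Statement.** *From the observed distributions of unlabelled contexts alone, determine the label of every observed variable.*

### 3.2 Dense and Dependent Mechanism Shifts

Each node $v$ has a **menu** $T_v$ of **versions**, which is a nonempty compact metric space, possibly finite. Version $t$ specifies a mechanism $\theta_v(\cdot\mid\cdot\,;t)$. This is a strictly positive conditional density, or for a selector a retention probability in $(0,1]$. Mechanisms are measurable, and pointwise continuous in $t$. A node *varies* if $|T_v|\ge2$, and a block is *active* if one of its nodes varies.

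Put $T_A=\prod_{v\in A}T_v$ and $T=T_V$. Context $c$ has an unknown **configuration** $a(c)\in T$. The observed distribution $P_a$ under configuration $a$ has density

$$p_a(x)=\frac{\prod_B q_B(x;a_B)}{\prod_K r_K(a_K)}. \tag{1}$$

Here $q_B$ is the product of the mechanisms in $B$ with its confounders integrated out, and $r_K$ is the probability that all selectors in $K$ equal $1$. We abbreviate $p_{a(c)}$ to $p_c$.

**Assumption 1 (Visible Shifts).** Every observed variable varies. Every selection component contains two observed variables or a selector that varies.

Confounders need not vary. Some condition on selection is necessary, because constant selection on a single root can be absorbed into that root's mechanism.

**Assumption 2 (Free Variation).** The configurations $a(c)$ are i.i.d. from a law with full support on $T$.

Within a context, the versions of different nodes may be strongly dependent. If the menus are intervals and the law has a density, no version ever recurs. For finite menus we define the **overlap**

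$$\gamma=\min_{B\text{ active},\ a\in T}\Pr(a_B\mid a_{V\setminus B})>0 .$$

For example, if blocks have at most $s$ nodes and each version of a node has conditional probability at least $\gamma_0$ given all other nodes' versions, then $\gamma\ge\gamma_0^s$.

## 4 Theory

We first describe the relations that each bias imposes on the densities. We then show that they identify the biases, and count the contexts this takes.

### 4.1 Multiplicative Signatures of Structural Biases

**Example 4.1.** Let $X_1\to X_2$, give each mechanism versions $0$ and $1$, and put $\rho=p_{00}p_{11}/(p_{10}p_{01})$. Without bias, all factors cancel and $\rho=1$. With a selector on $X_2$, only the retention rates remain, and $\rho=r_{10}r_{01}/(r_{00}r_{11})$. With a confounder of $X_1$ and $X_2$,

$$\rho(x)=\frac{\mathbb E_{00}[fg\mid x]}{\mathbb E_{00}[f\mid x]\;\mathbb E_{00}[g\mid x]},$$

where $f$ and $g$ are the likelihood ratios of the two shifts. Both depend on the confounder, so $\rho$ typically varies with $x$. In both biased systems, a shift of the latent variable typically affects the same ancestrally closed set $\{X_1,X_2\}$. Ancestral coverage does not separate them, but $\rho$ does.

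To generalize this, call a finitely supported $\lambda:T\to\mathbb R$ with $\sum_a\lambda_a=0$ a **contrast**. For $A\subseteq V$ put $\lambda_A(b)=\sum_{a:\,a_A=b}\lambda_a$, and call $\lambda$ **balanced on $A$** if $\lambda_A\equiv0$. By (1),

$$L_\lambda(x):=\sum_a\lambda_a\log p_a(x)=\sum_{B,b}\lambda_B(b)\log q_B(x;b)-\sum_{K,k}\lambda_K(k)\log r_K(k). \tag{2}$$

Thus $L_\lambda$ is constant if $\lambda$ is balanced on all blocks. It is zero if $\lambda$ is also balanced on all selection components.

Next, let $U_i$ be the union of $\mathrm{anc}^+(X_i)$ and all selection components that meet it. The marginal $P_a(X_i)$ depends only on $a_{U_i}$ (see the appendix). Regularity says that there are no accidental relations beyond these.

**Definition 4.2 (Regularity).** A model is *regular* if the following hold.

- **(R1)** Every integer contrast with $L_\lambda$ constant almost everywhere is balanced on all blocks.
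- **(R2)** If $P_a(X_i)=P_{a'}(X_i)$, then $a_{U_i}=a'_{U_i}$.

For Corollary 4.9 only, we also use a third condition.

- **(R3)** Every integer contrast with $L_\lambda=0$ almost everywhere is balanced on all selection components.

**Theorem 4.3 (Regularity Is Generic).** *Fix the graph and the menus.*

1. *Suppose the menus are finite. For every model $\theta$ there is a model $\theta^*$ such that $(1-\tau)\theta+\tau\theta^*$ satisfies (R1)–(R3) for all but countably many $\tau\in[0,1]$. If the state spaces are finite, Lebesgue-almost every model satisfies (R1)–(R3).*
2. *Let the menus be arbitrary, and let all variables in $X\cup Z$ take values in $[0,1]$ with Lebesgue measure. Among the models with jointly continuous mechanisms, under the supremum norm, a dense $G_\delta$ set satisfies (R2), and (R1) even for real contrasts.*

The theorem places no further restriction on the graph. Confounders may overlap, may confound adjacent variables, and may be ancestors of selectors.

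### 4.2 Identifying Structural Biases

Fix a configuration $o$. The **line** of an active block $B$ is the set of distributions $P_a$ for which $a$ agrees with $o$ outside $B$. A **move** is a pair of distinct distributions on one line. It **changes** $X_i$ if their $X_i$-marginals differ. Write $j\preceq i$ if every move that changes $X_j$ also changes $X_i$, and put $J_i=\{j\ne i: j\preceq i\}$.

The lines determine the labels, even if we do not know which line belongs to which block.

**Proposition 4.4 (Labels from Lines).** *In a regular model satisfying Assumption 1, $j\preceq i$ if and only if $X_j\in U_i$. Moreover:*

1. *$X_i$ is selected if and only if either $i\preceq j\preceq i$ for some $j\neq i$, or $J_i=\emptyset$ and moves on two different lines change $X_i$.*
2. *If $X_i$ is not selected, exactly one line has a move that changes $X_i$ and no $X_j$ with $j\in J_i$. This "own line" of $X_i$ is the line of its block.*
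3. *Such an $X_i$ is confounded if and only if its own line is the own line of another unselected variable, or has a move that changes a selected variable.*

The multiplicative relations in turn determine the lines, which gives our main result.

**Theorem 4.5 (Identifiability).** *Among regular models satisfying Assumptions 1 and 2, the law of the observed distribution of a random context determines:*

1. *whether each observed variable is selected, confounded or unbiased;*
2. *which selected variables share a selection component, and which confounded variables share a block;*
3. *the ancestral relations among unselected variables, and the true causal mechanism of every unbiased variable in every context.*

Competing models may differ in their graphs, latent variables, menus and shift laws. The proof uses only which distributions can occur, never how often they occur. This is why dependence between shifts does no harm.

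### 4.3 How Many Contexts Are Needed

Now let the menus be finite. There are exponentially many configurations, but we need to see only a few. Let $\mathcal F$ be the space of functions $f(a)=\sum_Bf_B(a_B)$ on $T$. Its dimension is

$$D=1+\sum_B(|T_B|-1).$$

Under Assumption 2, $D\le m/\gamma$.

**Definition 4.6 (Separating Contexts).** Contexts $1,\dots,N$ are *separating* if

- no nonzero $f\in\mathcal F$ vanishes at all $a(c)$, and
- every $f\in\mathcal F$ with $f(a(c))\in\{0,1\}$ for all $c$ depends on at most one block.

**Theorem 4.7 (Linearly Many Contexts Suffice).** *Consider regular models with finite menus satisfying Assumption 1. The distributions of any separating contexts determine all the conclusions of Theorem 4.5. They also determine the partition of the contexts by the joint version of each active block, and the whole family $\{P_a:a\in T\}$. Under Assumption 2,*

$$N\ \ge\ \frac{2D+5\log(2/\delta)}{\gamma^2}$$

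*contexts are separating with probability at least $1-\delta$.*

For fixed $\gamma$ and $\delta$ this is $O(m)$. We now show that the rate is optimal. We also compare it with *partition methods*, which see the data only through which contexts agree on each marginal and conditional distribution. StruBI, given the observed graph and perfect tests, is such a method.

**Theorem 4.8 (Lower Bounds).** *For every $n$ there is a class of regular models with finite menus, $m\le n+3$ and $\gamma=10^{-3}$, satisfying Assumptions 1 and 2, with the following properties. The observed graph is $X_1\to X_2$. Nodes shift independently, and each differs between two random contexts with probability below $1/2$. In deciding whether $X_2$ is confounded or unbiased:*

1. *every method given the exact distributions of $N\le n-50$ contexts errs with probability above $2/5$ on some model in the class;*
2. *so does every partition method given $N\le 1.1^n/4$ contexts.*

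Multiplicative relations are thus exponentially more efficient on this class, which satisfies the shift assumption of [1].

Finally, these relations involve only likelihood ratios, so they do not depend on how the data are recorded.

**Corollary 4.9 (Unknown Mixing).** *Suppose every node has exactly two versions, (R1) and (R3) hold, and we observe only $g(X)$. Here $g$ is an unknown injective measurable map into a standard Borel space, the same in all contexts. Then separating contexts determine the partition of the contexts by each block. They also determine whether that block contains a confounder, and whether it meets $\mathrm{anc}^+(S)$.*

In this setting we detect confounding even among selected variables.

## 5 The SPLICE Algorithm

The proof of Theorem 4.7 is constructive.

> **Algorithm 1: SPLICE**
>
> **Input:** densities $p_1,\dots,p_N$. **Output:** a label for every observed variable.
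>
> 1. Compute the space $W\subseteq\mathbb R^N$ orthogonal to all $\lambda\in\mathbb Z^N$ with $\sum_c\lambda_c=0$ and $\sum_c\lambda_c\log p_c$ constant.
> 2. Find the minimal nonempty sets of contexts whose indicators lie in $W$. Group them into partitions by disjointness.
> 3. Compute the lines through context $1$ as normalized products $\prod_cp_c^{w_c}$.
> 4. Label the variables by Proposition 4.4.

**Finding the relations.** Let $\ell(x)=(\log p_c(x))_c$. If (R1) holds for real contrasts then, ignoring null sets, $W$ is spanned by $\mathbf 1$ and the differences $\ell(x)-\ell(x')$. It can then be read from the logits of the Bayes classifier of contexts. In general $W$ is the smallest subspace spanned by $0/1$ vectors that contains these vectors, so there are finitely many candidates.

**Recovering the blocks.** Step 2 is an exhaustive search. With quadratically many contexts, linear algebra can replace it.

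**Proposition 5.1 (Efficient Block Recovery).** *Assume finite menus, (R1) and Assumption 2, and let $N\ge(D(D+1)+8\log(1/\delta))/\gamma^2$. With probability at least $1-\delta$, the contexts are separating, and the block partitions can be computed from any basis of $W$ by linear systems and one simultaneous diagonalization, all of size polynomial in $N$.*

**Synthesizing sparse shifts.** To obtain $p_a$ in Step 3, solve $\sum_cw_cf(a(c))=f(a)$ for $w$, where $f$ ranges over the indicators of the recovered block versions. The lines contain only $D$ distributions in total, and Step 4 needs only their one-variable marginals.

## 6 Discussion & Conclusion

Confounding prevents the effects of shifts from multiplying. Selection lets them multiply but changes the normalization. In regular models these effects reveal the hidden shifts, and through them the structural biases, without a graph and without sparse or independent shifts. For finite menus and fixed overlap, the number of contexts required is $\Theta(m)$.

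**Limitations.** We count contexts with exactly known distributions, and give no rates in the number of samples per context. Our bound grows exponentially with the number of varying nodes in the largest block. For infinite menus we use the entire law of the contexts, and genericity is only topological. Regularity can fail in special families, such as confounded linear Gaussian models in which only the means shift.

We recover blocks rather than individual confounders. Without knowledge of the menu sizes, confounding among selected variables is not identifiable in general. To see this, take binary $X_1\leftarrow Z\to X_2$ with a varying selector on each $X_i$. The same distributions arise from independent roots whose densities are proportional to the two retention functions, together with one joint selector whose retention probability is $q_{\{Z,X_1,X_2\}}$. Feedback and selection on latent variables remain open.

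## Appendix A: Proofs

Call a set *ancestral* if it contains the parents of its members. Before selection, disjoint ancestral sets are independent, and the law of each depends only on its own mechanisms. Selection components are ancestral, which gives the denominator of (1). The numerator holds because each confounder appears only in the mechanisms of its own block.

The set $U_i$ is ancestral, and it is disjoint from every selection component that it does not contain. Hence $P_a(X_i)$ depends only on $a_{U_i}$.

### Proof of Theorem 4.3

We begin with binary variables and finitely many versions. Treat the numbers $\theta_v(1\mid x_{\mathrm{pa}(v)};t)$ as indeterminates, and call those with the same $(v,t)$ a *group*.

**Lemma A.1.** *The polynomial $q_B(x;b)$ is irreducible and involves exactly the groups $(v,b_v)$ for $v\in B$. The polynomial $r_K(k)$ is irreducible and involves exactly the groups $(v,k_v)$ for $v\in K$.*

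*Proof.* If $B$ is a singleton, $q_B$ is affine and nonconstant. In all other cases the polynomial has degree at most one in each group. In any factorization, therefore, each group occurs in at most one factor.

Consider an edge $u\to v$, either out of a confounder in $B$ or inside $K$. Let $u$ ignore its parents and equal $1$ with probability $\pi$, and let $v$ depend only on $u$.

- For $q_B$, make all other mechanisms in $B$ fair coins. Let $\alpha,\beta$ be the probabilities that $v=x_v$ given $u=1,0$.
- For $r_K$, choose a directed path from $v$ to a selector, possibly of length zero. Let each later node on the path copy its predecessor, and let all selectors off the path equal $1$. Let $\alpha,\beta$ be the probabilities that $v=1$ given $u=1,0$.

In both cases the polynomial specializes to a nonzero multiple of $\pi\alpha+(1-\pi)\beta$. This is not a function of $\pi$ times a function of $(\alpha,\beta)$. So the groups of $u$ and $v$ both occur, and they occur in the same factor. By connectedness, one factor contains all the groups. ∎

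**Lemma A.2.** *None of the following analytic functions of the binary parameters vanishes identically on the open unit cube:*

1. *$L_\lambda(\mathbf 1)-L_\lambda(\mathbf 0)$, for a real contrast that is unbalanced on some block;*
2. *$P_a(X_i=1)-P_{a'}(X_i=1)$, when $a_{U_i}\ne a'_{U_i}$;*
3. *$\sum_{K,k}\lambda_K(k)\log r_K(k)$, for a contrast that is unbalanced on some selection component.*

*Proof.* Let $F_1,F_2,\dots$ be finitely many pairwise non-proportional irreducible polynomials that are positive on the cube. Their logarithms are linearly independent. Indeed, suppose $\sum_jc_j\log F_j=0$, and take a partial derivative with $\partial F_1\neq0$. Clearing denominators shows that $F_1$ divides $c_1\,\partial F_1\prod_{j\ne1}F_j$, so $c_1=0$. The same holds for every index.

With Lemma A.1 this proves (3), since different pairs $(K,k)$ involve different sets of groups.

It also proves (1), by equation (2), once we check that $q_B(\mathbf 1;b)$ and $q_B(\mathbf 0;b)$ are not proportional. For a selector they are distinct indeterminates. For any other block, forcing its observed variables to equal $1$ makes the first polynomial $1$ and the second $0$.

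For (2), choose $v\in U_i$ with $a_v\neq a'_v$, and give every other node the same parameters under $a$ and $a'$. It suffices to show that $P_a(X_i=1)$ depends on the parameters of $v$. Add a selector with sole parent $X_i$ and retention probabilities $\sigma_0,\sigma_1$. Its selection component consists of itself and $U_i$. Let $r^*$ be the polynomial of this component. Then

$$\frac{r^*}{\prod_{K\subseteq U_i}r_K}=\sigma_0+(\sigma_1-\sigma_0)P_a(X_i=1).$$

By Lemma A.1, $r^*$ is irreducible and involves both $\sigma$ and the parameters of $v$. The denominator does not involve $\sigma$, so the fraction is in lowest terms. It therefore depends on the parameters of $v$. ∎

**Part 1.** There are countably many integer contrasts, and a nonzero analytic function has a null zero set. Hence almost every binary model makes all the corresponding functions of Lemma A.2 nonzero. By equation (2), such a model $\omega$ satisfies (R1)–(R3).

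We embed $\omega$ into the given state spaces. Split each space into two parts of positive measure, indexed by a bit, and fix a positive probability density on each part. Draw the bits according to $\omega$, and draw each variable from the density indexed by its bit. Call this model $\theta^*$. Its observed densities are those of $\omega$ times a factor that does not depend on $a$, and its retention rates are those of $\omega$.

Put $Q_a=\prod_Bq_B(\cdot\,;a_B)$. For an integer contrast, $L_\lambda$ is constant exactly when, for almost all $(x,x')$,

$$\prod_aQ_a(x)^{\lambda_a^+}Q_a(x')^{\lambda_a^-}=\prod_aQ_a(x)^{\lambda_a^-}Q_a(x')^{\lambda_a^+}.$$

Along $(1-\tau)\theta+\tau\theta^*$, both sides are polynomials in $\tau$. If the identity holds for infinitely many $\tau$, it holds at $\tau=1$, and then $\lambda$ is balanced on all blocks.

After clearing denominators, the same argument applies to equality of the bit marginals of $X_i$ under $a$ and $a'$, and to the identity $\prod_{K,k} r_K(k)^{\lambda_K(k)}=1$. Each of the countably many conditions thus excludes finitely many $\tau$.

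For finite state spaces, these identities are polynomial in all the parameters and fail at $\theta^*$. Each therefore holds only on a null set.

**Part 2.** The space of models is an open subset of a closed subset of a Banach space, so it is a Baire space. A *test* $\xi$ is one of the following:

- a tuple $(\lambda_1,\dots,\lambda_k,a^1,\dots,a^k)$ defining a real contrast that is unbalanced on some block;
- a triple $(i,a,a')$ with $a_{U_i}\neq a'_{U_i}$.

Being unbalanced on $B$ is an open condition, since it means that $\sum_j\lambda_j\varphi(a_B^j)\ne0$ for some continuous $\varphi$. So the tests form a countable union of compact sets.

For a test of the first kind, let $\Delta(\theta,\xi)$ be the variance of $L_\lambda$ under Lebesgue measure. For the second kind, let it be the $L^1$ distance between the two marginals. This function is jointly continuous. Hence, for a compact set $\Xi$ of tests, the models with $\Delta>0$ throughout $\Xi$ form an open set. It remains to show that this set is dense. Fix a model $\theta$.

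*Weak binary models pass every test.* For each $\xi\in\Xi$, Lemma A.2 gives binary parameters, at the finitely many versions involved, for which the corresponding function is nonzero. Extend them continuously to the whole menus, with values in $(0,1)$. The resulting model passes all nearby tests too. By compactness there are models $\omega_1,\dots,\omega_h$ such that each test in $\Xi$ is passed by one of them.

Let $\omega_0$ have fair coins and retain every sample. Fix distinct numbers $\eta_j\in(0,1)$ with $h\sum_{j=1}^\infty\eta_j$ as small as we like. Suppose $\omega_l$ passes $\xi$. Along $(1-\eta)\omega_0+\eta\omega_l$, the function from Lemma A.2 is analytic on a neighbourhood of $[0,1]$ and nonzero at $\eta=1$. It therefore cannot vanish at every $\eta_j$. By compactness again, finitely many of the models $(1-\eta_j)\omega_0+\eta_j\omega_l$ suffice to pass all of $\Xi$.

*Combining them with $\theta$.* Approximate $\theta$ uniformly by averaging over fine dyadic cells, so that its mechanisms depend on only finitely many binary digits. Assign each of the finitely many binary models its own later digit position. Multiply each density by twice the corresponding binary conditional probability at those digits. Multiply each retention probability by the corresponding binary retention probability. Each factor lies in $[1-\eta_j,1+\eta_j]$, so the resulting model $\tilde\theta$ is as close to $\theta$ as we like.

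Both the joint density and the retention probability factor over these disjoint sets of digits. So does every observed distribution. A sum of functions of disjoint sets of digits is constant only if each summand is constant, and product marginals agree only if their factors agree. Thus $\Delta(\tilde\theta,\cdot)$ is positive on $\Xi$, and by continuity it has a positive minimum.

*Restoring continuity.* Smooth each state argument of each mechanism with the reflecting heat kernel on $[0,1]$. This kernel is doubly stochastic, so normalization and upper and lower bounds are preserved. As the smoothing time tends to zero, the distance to $\theta$ is at most $\|\tilde\theta-\theta\|_\infty+o(1)$. The smoothed mechanisms also converge to the step functions $\tilde\theta$ in $L^1$, uniformly over versions. All densities are uniformly bounded above and away from zero, so $\Delta$ converges uniformly on $\Xi$. For small smoothing time it is therefore positive throughout $\Xi$. ∎

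### Proof of Proposition 4.4

By (R2), a move changes $X_i$ exactly when it alters the version of a node in $U_i$.

If $X_j\in U_i$, then $U_j\subseteq U_i$, because $U_i$ is ancestral and contains every selection component that it meets. So $j\preceq i$. Conversely, Assumption 1 provides a move that alters only the version of $X_j$. It changes $X_j$, so $j\preceq i$ forces $X_j\in U_i$.

We will use two further facts. If $X_i$ lies in a selection component $K$, then $U_i=K$. And every selection component contains an observed variable.

**Claim 1.** Let $X_i\in K$. If $K$ contains another observed variable $X_j$, then $i\preceq j\preceq i$. Otherwise $J_i=\emptyset$ and $K$ contains a varying selector. Moves on that selector's line and on the line of the block of $X_i$ then both change $X_i$.

Now let $X_i$ be unselected. If $i\preceq j$ with $j\neq i$, then $X_i$ is a proper ancestor of $X_j$, so $X_j$ is unselected too. Then $j\preceq i$ would create a cycle. If $J_i=\emptyset$, then $U_i$ contains no other observed variable, and hence no selection component. It consists of $X_i$ and its hidden parents, which lie in one block.

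**Claim 2.** Let $U^-=\bigcup_{j\in J_i}U_j$. We just showed that $X_i\notin U^-$. So the move that alters only the version of $X_i$ has the stated property.

The set $U^-$ contains every other observed member of $U_i$, all their ancestors, and every selection component inside $U_i$. Hence $U_i\setminus U^-$ contains only $X_i$ and hidden parents of $X_i$. Any move with the stated property alters a node of $U_i\setminus U^-$, so it lies on the line of the block of $X_i$.

**Claim 3.** If $X_i$ has a hidden parent, its block contains another observed variable $X_j$. If $X_j$ is unselected, it has the same own line. If it is selected, the move that alters only $X_j$ lies on this line and changes a selected variable.

If $X_i$ has no hidden parent, its block is $\{X_i\}$. This block contains no other variable and meets no selection component, so neither condition holds. ∎

### Proof of Theorem 4.5

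By Scheffé's lemma and dominated convergence, $a\mapsto P_a$ is continuous in total variation. Since $T$ is compact, Assumption 2 implies that the law of $P_{a(c)}$ has support $\mathcal P=\{P_a:a\in T\}$. By (R1), the map $a\mapsto P_a$ is injective.

By (R1) and equation (2), $p_ap_{a'}\propto p_bp_{b'}$ holds exactly when $\{a_B,a'_B\}=\{b_B,b'_B\}$ as multisets for every block $B$. Call two distinct members of $\mathcal P$ *adjacent* if no other unordered pair from $\mathcal P$ has a proportional product.

If $a$ and $a'$ differ in exactly one block, they are adjacent. If they differ in several, exchanging one of those blocks gives another pair, so they are not adjacent. The maximal cliques through any fixed $P_o$ are therefore exactly the lines through $P_o$. Thus $\mathcal P$ determines the lines.

Proposition 4.4 now gives the labels and the blocks of the unselected variables. Selected variables $X_i,X_j$ share a component exactly when $j\preceq i$. For unselected $X_j$, the relation $j\preceq i$ means that $X_j\in\mathrm{anc}^+(X_i)$.

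Finally, let $X_i$ be unbiased. Then $X_{J_i}$ contains all its parents and none of its descendants, and no selector descends from $X_i$. By the local Markov property, $P_a(X_i\mid X_{J_i})$ is its true mechanism. ∎

### Proof of Theorem 4.7

**Identification.** Let $W=\{(f(a(c)))_c:f\in\mathcal F\}$. A vector $\lambda\in\mathbb R^N$ is orthogonal to $W$ exactly when it induces a contrast that is balanced on all blocks. By (R1) and equation (2), the vectors in Step 1 of Algorithm 1 form $W^\perp\cap\mathbb Z^N$. These span $W^\perp$, since $W$ is spanned by $0/1$ vectors. So Step 1 recovers $W$.

For separating contexts, the $0/1$ vectors in $W$ are exactly the indicators of the sets

$$C_{B,Y}=\{c:a_B(c)\in Y\},\qquad Y\subseteq T_B.$$

If $Y$ is nonempty and proper, so is $C_{B,Y}$, by the first separating condition. Two such sets from different blocks are neither nested nor disjoint. Otherwise the difference or the sum of their indicators would violate the second condition.

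The minimal nonempty sets are therefore the $C_{B,\{b\}}$ for active $B$. Two distinct ones are disjoint exactly when they belong to the same block. So Step 2 recovers every $a_B(c)$, up to renaming blocks and versions.

By the first condition, evaluations at the $a(c)$ span the dual of $\mathcal F$. For each $a\in T$ we can thus solve $\sum_cw_cf(a(c))=f(a)$ for all $f\in\mathcal F$. For almost every $x$, the function $a\mapsto\sum_B\log q_B(x;a_B)$ lies in $\mathcal F$. Hence $p_a\propto\prod_cp_c^{w_c}$. This gives all $P_a$, and in particular the lines. The remaining conclusions follow as in the proof of Theorem 4.5.

**Number of contexts.** We use the following observation.

$(*)$ Let a space of functions on $T$ have dimension at most $k$, and suppose each nonzero member is nonzero at a random configuration with probability at least $\epsilon$. Then after at least $(2k+8\log(1/\delta))/\epsilon$ contexts, with probability at least $1-\delta$, only the zero function vanishes at all of them.

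Indeed, while the subspace vanishing so far is nontrivial, each new context lowers its dimension with probability at least $\epsilon$. The failure probability after $N$ contexts is thus at most $\Pr(\mathrm{Bin}(N,\epsilon)<k)\le e^{-N\epsilon/8}$, by Chernoff's bound.

A nonzero $f\in\mathcal F$ is either a nonzero constant, or is nonconstant in some block whatever the values of the others. It is thus nonzero with probability at least $\gamma$. By $(*)$, the first separating condition holds after

$$N_1=\lceil(2D+8\log(2/\delta))/\gamma\rceil$$

contexts, except with probability $\delta/2$. Each $f\in\mathcal F$ is then determined by its values at some fixed $D$ of these contexts. So at most $2^D$ functions are $0/1$ on all of them.

Suppose one of these functions depends on two blocks. For any values of the other blocks, it takes at least three values, because the sumset of two sets of at least two reals has at least three elements. Each joint version of the two blocks has conditional probability at least $\gamma^2$. So at a fresh context the function leaves $\{0,1\}$ with probability at least $\gamma^2$. By a union bound,

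$$N_2=\lceil(D\log2+\log(2/\delta))/\gamma^2\rceil$$

further contexts eliminate all such functions, except with probability $\delta/2$. Since $\gamma\le1/2$ and $D\geq2$, we have $N_1+N_2\le(2D+5\log(2/\delta))/\gamma^2$. ∎

### Proof of Theorem 4.8

We construct two random models. Both have binary $X_1\to X_2$ and $n$ selectors with sole parent $X_1$. Each selector $j$ has versions $t\in\{0,1\}$, whose log retention probabilities $h_{j,t}(x_1)$ are drawn independently and uniformly from $[-H,0]$. Versions are chosen independently across nodes. Every node with two versions uses version $1$ with probability $0.1$.

**Model 1** has a four-state confounder $Z$ of $X_1$ and $X_2$. These three nodes have two versions each, with uniformly drawn parameters. For their joint version $b=(u,s,t)$, put

$$e_b(x_1)=P(X_2=1\mid X_1=x_1)=\sum_zw_{u,s}(z\mid x_1)\,\theta_{X_2}(1\mid x_1,z;t),$$

where $w_{u,s}(z\mid x_1)\propto\theta_Z(z;u)\,\theta_{X_1}(x_1\mid z;s)$. Selection does not affect $e_b$.

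For each $x_1$, the $4\times4$ matrix $w$ is almost surely invertible. Indeed, the determinant of its unnormalized version is a polynomial. Writing $z=(z',z'')$, it is nonzero when $\theta_Z(\cdot\,;u)$ is uniform on $\{z'=u\}$ and $\theta_{X_1}(x_1\mid z;s)=\mathbf 1[z''=s]$. Hence the sixteen numbers $e_b(x_1)$ have a joint density.

**Model 0** has no confounder. Here $X_1$ has two versions with uniformly drawn parameters, and $X_2$ has eight versions $e_b$. The numbers $e_b(x_1)$ and the version $b$ have the same laws as in Model 1.

Both parameter laws are absolutely continuous, so both models are almost surely regular by Theorem 4.3. Our class consists of their regular realizations, over all $H$. They satisfy Assumptions 1 and 2 with $\gamma=10^{-3}$. A node differs between two contexts with probability at most $1-0.82^3<1/2$. The variable $X_2$ is confounded in Model 1 and unbiased in Model 0.

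If a method's inputs under the two random models are within total variation $0.1$, its two average error probabilities sum to at least $0.9$. It then errs with probability above $2/5$ on some model in the class. So it suffices to bound this distance. Couple the models so that they share $e$, the versions $b(c)$, and the matrix $A\in\{0,1\}^{N\times n}$ of selector versions.

**Claim 1.** Context $c$ is described by $e_{b(c)}$ and the log odds of $X_1$, which equal

$$g_c+\sum_j\big(h_{j,A_{cj}}(1)-h_{j,A_{cj}}(0)\big).$$

The vector $g$ equals $g^0$ or $g^1$ according to the model, and does not depend on $h$. Condition on everything except $h$. If $A$ has rank $N$, write $g^1-g^0=A\beta$. Changing the model then has the same effect as adding $\beta_j$ to each $h_{j,1}(1)$. The conditional total variation is at most $\|\beta\|_1/H$, which tends to zero as $H\to\infty$.

A vector in a fixed $k$-dimensional subspace is determined by some $k$ coordinates. A random row of $A$ therefore lies in that subspace with probability at most $0.9^{n-k}$. So

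$$\Pr(\operatorname{rank}A<N)\le\sum_{k<N}0.9^{n-k}\le9\cdot0.9^{50}<0.05 .$$

By dominated convergence, the total variation is below $0.1$ for large $H$.

**Claim 2.** Two rows of $A$ coincide with probability at most $\binom N2\,0.82^n\le1/32$. Suppose the rows are distinct. By (R2), any two contexts then differ in $P(X_1)$ and $P(X_2)$, and hence in the joint distribution. They almost surely differ in $P(X_1\mid X_2)$ too, since its log odds contain the sum over $j$ displayed above. Finally, in both models $P(X_2\mid X_1)$ almost surely partitions the contexts by $b(c)$. All partitions thus agree under the coupling, except with probability $1/32$. ∎

### Proof of Corollary 4.9

An injective measurable map between standard Borel spaces has a measurable inverse on its image, so it preserves likelihood ratios. Steps 1–3 of Algorithm 1 use only these ratios, since $\sum_c\lambda_c=0$ and $\sum_cw_c=1$. Their correctness uses only (R1) and separation. We therefore obtain the block partitions and the law of $g(X)$ under every configuration.

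A block has $2^{|B|}$ versions. It contains a confounder exactly when this number exceeds two.

Take configurations $a,a'$ and exchange their $B$-coordinates to obtain $b,b'$. By equation (2), $p_ap_{a'}=\kappa\,p_bp_{b'}$ for a constant $\kappa$. If $B$ meets no selection component, then $\kappa=1$ for all $a,a'$.

Suppose instead that $B$ meets $K$. Then $K\not\subseteq B$, since $K$ contains both a selector and an observed variable. If $a$ and $a'$ differ at every node, the contrast is unbalanced on $K$, and (R3) gives $\kappa\ne1$. So $B$ meets $\mathrm{anc}^+(S)$ exactly when some such exchange has $\kappa\neq1$. ∎

### Proof of Proposition 5.1

Let $\mathcal F^2$ be the span of products of two members of $\mathcal F$. It contains $\mathcal F$ and has dimension at most $D(D+1)/2$.

Fix a configuration $o$, and let $\phi$ be the vector of the $D-1$ indicators $\mathbf 1[a_B=b]$ with $b\ne o_B$. Products of entries from one block lie in $\mathcal F$. Products of entries from different blocks are linearly independent modulo $\mathcal F$.

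A member of $\mathcal F^2\setminus\mathcal F$ has a nonzero mixed difference in some two blocks, whatever the values of the others. Together with the earlier bound for $\mathcal F$, this shows that every nonzero member of $\mathcal F^2$ is nonzero with probability at least $\gamma^2$. By $(*)$, with probability at least $1-\delta$, only the zero member vanishes at all contexts.

Assume this event. If $f\in\mathcal F$ is $0/1$ on the contexts, then $f^2=f$ on all of $T$. So $f$ takes at most two values and depends on at most one block. Hence the contexts are separating.

Choose a basis $\mathbf 1,w_1,\dots,w_{D-1}$ of $W$. Writing $\circ$ for the entrywise product, solve the linear systems defining

$$\mathcal Q=\Big\{Q=Q^\top:\ \sum_{k,l}Q_{kl}\,w_k\circ w_l\in W\Big\},\qquad \mathcal A=\{A:\ AQ\text{ is symmetric for all }Q\in\mathcal Q\}.$$

The $w_k$ are the evaluations of the entries of $M\phi+\text{const}$ for some invertible matrix $M$. Thus $Q\in\mathcal Q$ exactly when the symmetric matrix $Q'=M^\top QM$ is block diagonal.

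Put $A'=M^\top AM^{-\top}$. Then $A\in\mathcal A$ exactly when $A'Q'$ is symmetric for all such $Q'$. Taking $Q'=I$ shows that $A'$ is symmetric, so it commutes with every $Q'$. It is therefore diagonal and constant on each block. Conversely, every such $A'$ satisfies the condition.

The common eigenspaces of $\mathcal A$ are consequently

$$E_B=\{u:\ M^\top u\text{ is supported on the entries of block }B\}.$$

The vectors $\sum_ku_kw_k$ with $u\in E_B$, together with $\mathbf 1$, span the functions of $a_B(c)$. Their joint level sets form the partition of block $B$. ∎
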